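# Instrumental variables regression: a short justification of the multiplier bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koziuk and Spokoiny state a bound of order $J^{3/2}/\sqrt n$ for the bootstrap likelihood ratio test in IV regression with $J$ parameters. We give a short, self-contained proof of this rate. Their statement is false as printed, so we also correct its conditions and its secondary terms, and give counterexamples that explain the corrections.

## 1 Introduction

The central result of Koziuk and Spokoiny [6, Theorem 5.3] concerns a test with $n$ observations, $J$ parameters and $K$ instruments. Let $p(z)$ be the null rejection probability at the critical value $z$, and let $z_\alpha^\flat$ be the bootstrap critical value. The claim is that, with probability above $1-C_2e^{-x}$,

$$|p(z^\flat_\alpha)-\alpha|\le C_0\frac{J^{3/2}}{\sqrt{Kn}}+C_1\sqrt{\frac{J\log J+x}{Kn}}.\tag{1.1}$$

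This cannot be proved literally. The printed conditions force the errors to be constant, the test does not improve with $K$, and $x$ needs a factor $J$ (Section 6). Theorem 5.5 is the corrected statement. For fixed $K$, which is the setting of [6], and sub-Gaussian errors, it gives (1.1) for all $x\le J^2$. For larger $x$ its deviation term has the best possible order. It covers sub-exponential errors, the ridge penalty and every linear hypothesis.

The proof rests on three observations.

- The likelihood is exactly quadratic, so one matrix estimate gives both Wilks expansions.
- Splitting the randomness into two independent halves lets us bound the effect of a Wilks remainder by its mean. Second moments suffice for this, and no $\log n$ is lost.
- All data-dependent errors are controlled by the Euclidean norm of a single i.i.d. sum.

Empirical process bounds, localization of the estimators, matrix Bernstein inequalities and contour integration are not needed. The Gaussian approximation is proved in full. Beyond elementary probability, the proof uses only Pinsker's inequality and the Poisson mixture representation of the noncentral $\chi^2$ law.

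## 2 IV regression: the iid model

As in [6, Section 2.1], let $(Y_i,X_i,W_i)$, $i\le n$, be i.i.d., with instruments $W_i=(W_i^1,\dots,W_i^K)$. Let $\Psi=(\psi_1,\dots,\psi_J)^T$ collect the basis functions. In the parametric case (zero bias, $\delta_k=0$ in [6]) the quasi log-likelihood is $L=\sum_i\ell_i$, where

$$\ell_i(\theta)=-\frac12\sum_{k=1}^K\big(W_i^kY_i-W_i^k\Psi(X_i)^T\theta\big)^2-\frac{\lambda\|\theta\|^2}{2n},\qquad\lambda\ge0 .$$

Put $\theta^*=\arg\max\mathbb EL$ and $\tilde\theta=\arg\max L$, and define

$$\eta_i=\|W_i\|\Psi(X_i),\qquad\varepsilon_i=\|W_i\|\big(Y_i-\Psi(X_i)^T\theta^*\big),\qquad D_0^2=n\,\mathbb E\eta_1\eta_1^T+\lambda I .$$

The matrix $D_0$ is assumed positive definite. Summing over $k$ gives

$$\ell_i(\theta)=-\tfrac12\big(\varepsilon_i-\eta_i^T(\theta-\theta^*)\big)^2-\lambda\|\theta\|^2/(2n).\tag{2.1}$$

Thus the instruments enter only through the scalar weight $\|W_i\|$.

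## 3 Testing a linear hypothesis

Fix a projector $\Pi\ne0$ and suppose that the hypothesis $\Pi\theta^*=0$ holds. Let $u_i\sim\mathcal N(1,1)$ be independent of each other and of the data, and put $L^\flat=\sum_iu_i\ell_i$. The two statistics are

$$T_{LR}=\sup_\theta L-\sup_{\Pi\theta=0}L,\qquad T_{BLR}=\sup_\theta L^\flat-\sup_{\Pi(\theta-\tilde\theta)=0}L^\flat .$$

If $L^\flat$ is not strictly concave, we set $T_{BLR}=+\infty$; the proof allows any other convention. Write $\mathbb P^\flat,\mathbb E^\flat$ for probability and expectation given the data, and set

$$z_\alpha^\flat=\inf\Big\{z:\mathbb P^\flat\Big(\frac{T_{BLR}-J}{\sqrt J}\le z\Big)\ge1-\alpha\Big\},\qquad p(z)=\mathbb P\Big(\frac{T_{LR}-J}{\sqrt J}>z\Big).$$

In $p(z_\alpha^\flat)$ the critical value is held fixed, as prescribed in [6, Remark 5.1].

## 4 Finite sample theory

Let $Q$ be the orthogonal projector onto $D_0\ker\Pi$, let $P=I-Q$, and let $V=\operatorname{Var}(D_0^{-1}\nabla L(\theta^*))$. For some $a\ge1$, $s>0$ and $\gamma\in\{1,2\}$ we assume the following.

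- **[Design]** $\|D_0^{-1}\eta_1\|^2\le aJ/n$ almost surely.
- **[Moments]** $\mathbb E\big(\exp|\varepsilon_1/s|^\gamma\,\big|\,\eta_1\big)\le a$ almost surely.
- **[Variance]** $PVP\ge(s^2/a)P$.

**Remark 4.1.** These conditions replace (4.1) of [6].

[Design] puts the leverage bound of [6] on its natural scale, since $\mathbb E\|D_0^{-1}\eta_1\|^2\le J/n$. It holds for trigonometric and histogram bases if $\|W_1\|$ is bounded above and below and $X_1$ has a density bounded below.

[Moments] is a two-sided exponential moment condition on the error. Errors need not be independent of the design.

[Variance] is not listed in [6], although the proof there inverts the covariance of the score. It holds, for example, if $\operatorname{Var}(\varepsilon_1|\eta_1)\ge2s^2/a$ and $\lambda I\le n\mathbb E\eta_1\eta_1^T$.

Dividing $Y_i$ by $s$ divides both statistics by $s^2$ and leaves $p(z^\flat_\alpha)$ unchanged, so in the proof we take $s=1$. The sign $\lesssim$ hides constants depending only on $a$, and $\|\cdot\|_F$ is the Frobenius norm.

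### 4.1 Wilks expansion

In the coordinates $v=D_0(\theta-\theta^*)$ the hypothesis reads $Pv=0$, and (2.1) becomes

$$\ell_i(\theta)-\ell_i(\theta^*)=\frac{\zeta_i^Tv}{\sqrt n}-\frac{v^TM_iv}{2n},$$

where

$$\bar\eta_i=\sqrt nD_0^{-1}\eta_i,\qquad\zeta_i=\varepsilon_i\bar\eta_i-b,\qquad b=\lambda D_0^{-1}\theta^*/\sqrt n,\qquad M_i=\bar\eta_i\bar\eta_i^T+\lambda D_0^{-2}.$$

The definitions of $\theta^*$ and $D_0$ give $\mathbb E\zeta_i=0$, $\mathbb E\zeta_i\zeta_i^T=V$, $\mathbb EM_i=I$ and $\mathbb E\bar\eta_i\bar\eta_i^T\le I$. In particular $b=\mathbb E\varepsilon_i\bar\eta_i$. The conditions then give

$$\|\bar\eta_i\|^2\le aJ,\quad0\le M_i\le2aJI,\quad\|b\|\lesssim1,\quad V\lesssim I,\quad\mathbb E\|\zeta_i\|^3\lesssim J^{3/2}.\tag{4.1}$$

For a vector $g$ and a positive definite $H$, define $\mathcal T(g,H)\ge0$ by

$$\mathcal T(g,H)^2=\max_v\,(2g^Tv-v^THv)-\max_{Pv=0}\,(2g^Tv-v^THv).$$

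With $w_i=u_i-1$, put

$$\xi=\frac1{\sqrt n}\sum\zeta_i,\qquad H=\frac1n\sum M_i,\qquad\xi^\flat=\frac1{\sqrt n}\sum w_i\zeta_i,\qquad B=\frac1n\sum w_iM_i .$$

The maximizer of $L$ is $\tilde v=H^{-1}\xi$, and the gradient of $L^\flat$ there is $\xi^\flat-B\tilde v$. Hence, whenever $H$ and $H+B$ respectively are positive definite,

$$\sqrt{2T_{LR}}=\mathcal T(\xi,H),\qquad\sqrt{2T_{BLR}}=\mathcal T(\xi^\flat-B\tilde v,\,H+B).\tag{4.2}$$

One deterministic estimate handles both. It is in the spirit of the least squares inequalities of Kuchibhotla, Brown, Buja and Cai [7].

**Lemma 4.2.** *If $A$ is symmetric and $\|A\|_{op}\le1/2$, then for all $g,h$,*

$$\big|\mathcal T(g+h,I+A)-\|Pg\|\big|\le5\big(\|h\|+\|APg\|+\|AQg\|\big).$$

## 5 Gaussian comparison and approximation

The outline of Wilks expansion, Gaussian approximation and Gaussian comparison is due to Spokoiny and Zhilova [12], who obtained the rate $(J^3/n)^{1/8}$ for general likelihoods. It was developed further by Zhilova [14] and, for Huber regression, by Chen and Zhou [4]. From [12] we also take the use of Pinsker's inequality and the remark that Gaussian multipliers make $\xi^\flat$ exactly Gaussian.

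**Lemma 5.1.**

*(a) If $G$ is Gaussian with covariance at least $\sigma^2I$, then for every $y$ the density of $\|G+y\|$ is at most $2/\sigma$.*

*(b) If $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F=r\le1/2$, then the total variation distance between $\mathcal N(0,\hat\Sigma)$ and $\mathcal N(0,\Sigma)$ is at most $r/2$.*

The next bound is of a known type; see Bentkus [1] and Raič [10], and the recent stronger results of Ling [8] and Zhilova [15]. Our proof is a short form of the Lindeberg–Bergström induction used in [1, 2].

**Theorem 5.2.** *Let $S_n$ be a sum of $n$ i.i.d. centered vectors with covariance $\Sigma\ge I$ and third absolute moment $\beta$. Let $G_n\sim\mathcal N(0,n\Sigma)$. Then, with an absolute constant $C$,*

$$\Delta_n:=\sup_{\mathcal B}|\mathbb P(S_n\in\mathcal B)-\mathbb P(G_n\in\mathcal B)|\le C\beta/\sqrt n,$$

*where $\mathcal B$ runs over all open and closed Euclidean balls, with arbitrary centers.*

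A Wilks remainder depends on the score, so anti-concentration does not apply to it directly. The following lemma takes the place of the randomized concentration inequalities of [3, 11]. A similar block splitting is used for U-statistics in [16].

**Lemma 5.3.** *Let $(Z_1,R_1)$ and $(Z_2,R_2)$ be independent, with $R_j\ge0$. Suppose that*

$$\mathbb P\big(\big|\|Z_j+y\|-t\big|\le r\big)\le c\,(r+\tau)\quad\text{for all }y,\ t,\ r\ge0\text{ and }j=1,2.\tag{5.1}$$

*If $\big|T-\|Z_1+Z_2\|\big|\le R_1+R_2$ outside an event of probability $\pi$, then*

$$\sup_t\big|\mathbb P(T\le t)-\mathbb P(\|Z_1+Z_2\|\le t)\big|\le\pi+2c\,(\tau+\mathbb ER_1+\mathbb ER_2).$$

*Proof.* Outside the exceptional event, the two events can differ only if $\big|\|Z_1+Z_2\|-t\big|\le2R_j$ for some $j$. Condition on $(Z_j,R_j)$ and apply (5.1) to the other summand. This bounds the probability for each $j$ by $c(2\mathbb ER_j+\tau)$. ∎

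The last tool is a deviation bound for vector sums. Its proof is a variant of the supermartingale method of Pinelis [9]; see Janz [5] for related bounds.

**Lemma 5.4.** *Let $(U_i,\omega_i)$ be i.i.d., with $U_i\in\mathbb R^d$ centered, $\omega_i\ge1$ and $\mathbb E\,\omega_iU_iU_i^T\le\nu I$. For all $\mu,x>0$,*

$$\mathbb P\Big(\Big\|\frac1n\sum U_i\Big\|>\sqrt{\frac{2d\nu}n}+\frac{\mu\nu}2+\frac x{n\mu}\Big)\le e^{-x}+n\,\mathbb P\big(e^{\mu\|U_1\|}>\omega_1\big).$$

These tools give the main result.

**Theorem 5.5.** *Assume [Design], [Moments], [Variance] and $\Pi\theta^*=0$. There is a constant $C$ depending only on $a$ such that, for every $x>0$, with probability at least $1-(1+a)e^{-x}$,*

$$\sup_{0<\alpha<1}|p(z_\alpha^\flat)-\alpha|\le C\Big(\frac{J^{3/2}}{\sqrt n}+\sqrt{\frac{Jx}n}+\frac{Jx^{2/\gamma}}n\Big).\tag{5.2}$$

*For $\gamma=2$ the last term can be omitted.*

**Remark 5.6.** The first term dominates for $x\le J^2$ when $\gamma=2$, and for $x\le\min\{J^2,(Jn)^{1/4}\}$ when $\gamma=1$. In these ranges (1.1) holds with $C_0=3C\sqrt K$ and $C_1=0$. If $\gamma=2$ and $J$ is also regarded as fixed, (1.1) holds for every $x$.

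## 6 Counterexamples to the printed statement

This section is not used in the proof. Write $\eta_k=W^k\Psi(X)$, $Z_k=W^kY$ and $\varepsilon_k=Z_k-\eta_k^T\theta^*$. The conditions of [6] are:

1. $n\sum_k(\mathbb E\varepsilon_k^2-1)\mathbb E\eta_k\eta_k^T<\lambda I$;
2. $\varepsilon_k$ is independent of $Z_k$ and of $\eta_k$;
3. $\|\sum_kD_0^{-1}\eta_k\|\le1/2$;
4. $\sum_k(Z_k-\mathbb EZ_k)$ has a one-sided exponential moment;
5. the target is unique on large subsamples.

In all examples $X\in[0,1]$, $\lambda=0$, $\theta^*=0$, $\Pi=I$, and $Y$ is independent of $X$.

**The variance must be bounded below.** Condition 2 gives $\operatorname{Var}\varepsilon_k=\operatorname{Cov}(\varepsilon_k,Z_k-\eta_k^T\theta^*)=0$. Take $J=K=W=\psi_1=1$ and $Y=0$. All five conditions hold for $n\ge4$, but $T_{LR}=0$. So $p$ takes only the values $0$ and $1$, and (1.1) fails.

From now on we read condition 2 as independence of $\eta_k$ only. The remaining examples satisfy all five conditions in this reading.

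**The leverage bound $1/2$ is too weak.** Take $J=K=W=1$, $\psi_1=\sqrt2\,\mathbf 1_{[0,1/2]}$, $\mathbb P(X\le1/2)=4/n$ and $Y\sim\mathcal N(0,1/4)$. Then $D_0^2=8$ and $\mathbb P(T_{LR}=0)\to e^{-4}$. Hence $p(z)$ stays away from $\alpha=1-e^{-4}/2$ for every $z$.

**There is no gain in $K$, and $x$ needs the factor $J$.** Let $X$ be uniform, let $\psi_j$ be the normalized indicators of $J$ equal cells, and take $W^k=(-1)^k$ and $Y\sim\mathcal N(0,\sigma^2)$. Our conditions hold with $\gamma=2$ and an absolute $a$. Given that no cell is empty, $2T_{LR}/(K\sigma^2)$ has the $\chi^2_J$ distribution function $F_J$.

Fix $J,K,x$, take $\alpha=1/2$, and let $n\to\infty$. An empty cell then has exponentially small probability. Let $\mathbb P_0,\mathbb P_1$ be the laws of the sample for $\sigma^2=1/4$ and $\sigma^2=(1+h)/4$, where $h=\sqrt{x/n}$. Then

$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)=\tfrac n2\big(h-\log(1+h)\big)\le x/4 .$$

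The Bretagnolle–Huber inequality [13, Lemma 2.6] states that $\mathbb P_1(E^c)+\mathbb P_0(E)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$. Suppose (1.1) holds for both laws, and take $x$ so large that $2C_2e^{-x}<\frac12e^{-x/4}$. Then the two events on which it holds must intersect.

On a common sample, the rescaled critical value $c$ makes both $F_J(c)$ and $F_J(c/(1+h))$ equal to $1/2$, up to the right side of (1.1) plus $o(n^{-1/2})$. So $c$ tends to the median $q$ of $F_J$, and subtraction gives

$$qF_J'(q)\sqrt x\le\frac2{\sqrt K}\Big(C_0J^{3/2}+C_1\sqrt{J\log J+x}\Big).$$

This is false as $K\to\infty$. For $K=1$, letting $x\to\infty$ gives $qF_J'(q)\le2C_1$. But $qF_J'(q)\sim\sqrt{J/4\pi}$ as $J\to\infty$, by Stirling's formula. The argument applies to every data-driven critical value, so the order $\sqrt{Jx/n}$ in (5.2) cannot be improved.

**Sub-exponential errors need the last term of (5.2).** Take $J=K=W=\psi_1=1$ and a centered Laplace variable $Y$ with variance $\sigma^2<1$. When $\sum u_i>0$,

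$$2T_{BLR}=\Big(\sum w_i(Y_i-\bar Y)\Big)^2\Big/\sum u_i .$$

Its bootstrap quantile is therefore $(q+o(1))\hat\sigma^2$, where $q$ is the corresponding $\chi_1^2$ quantile and $\hat\sigma^2$ is the sample variance. With probability at least $\frac14e^{-4\sqrt n}$ we have $\hat\sigma^2\ge(Y_1-Y_2)^2/(2n)\ge4\sigma^2$. On that event $p(z_\alpha^\flat)$ stays away from $\alpha$. Yet for $x=5\sqrt n$, both (1.1) and the first two terms of (5.2) tend to zero. A polynomial left tail, which condition 4 permits, causes the same failure at $x$ of order $\log n$.

## 7 Appendix

### 7.1 Square root Wilks expansion

*Proof of Lemma 4.2.* Put $H=I+A$. Let $v_1$ and $v_0$ be the free and the constrained maximizers. Completing the square gives $\mathcal T(g+h,H)=\|H^{1/2}(v_1-v_0)\|$. The first order conditions are

$$H(v_1-g)=h-Ag,\qquad QH(v_0-Qg)=Q(h-AQg).$$

Since $H\ge I/2$ and $v_0-Qg$ lies in the range of $Q$,

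$$\|(v_1-v_0)-Pg\|\le2\|h-Ag\|+2\|h-AQg\|\le4\|h\|+2\|APg\|+4\|AQg\| .$$

Also $\|H^{1/2}Pg-Pg\|\le\|APg\|$, because $|\sqrt{1+t}-1|\le|t|$. The claim follows from $\|H^{1/2}\|_{op}\le\sqrt{3/2}$. ∎

### 7.2 Deviation inequality

*Proof of Lemma 5.4.* Put $N(z)=\sqrt{r^2+\|z\|^2}$ with $r=\sqrt{nd\nu/2}$. Fix $z$, let $u=z/N(z)$, and write $(U,\omega)$ for one pair. The increment $D=N(z+U)-N(z)$ satisfies

$$D\le\|U\|,\qquad D\le u^TU+\|U\|^2/(2r),$$

the second by concavity of the square root. On the event $E=\{e^{\mu\|U\|}\le\omega\}$, the mean value theorem gives $e^{\mu D}\le e^{\mu u^TU}+\omega\mu\|U\|^2/(2r)$. Taylor's formula then yields

$$e^{\mu D}\mathbf 1_E\le1+\mu u^TU+\frac{\omega\mu^2(u^TU)^2}2+\frac{\omega\mu\|U\|^2}{2r}.$$

This also holds off $E$, since $\omega\ge1$ and $1+t+t^2/2>0$. Taking expectations,

$$\mathbb Ee^{\mu D}\mathbf 1_E\le\exp\big(\mu^2\nu/2+\mu d\nu/(2r)\big).$$

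Iterating over the $n$ summands, starting from $N(0)=r$, gives

$$\mathbb E\,e^{\mu\|\sum U_i\|}\mathbf 1_{E_1\cap\dots\cap E_n}\le\exp\big(2\mu r+n\mu^2\nu/2\big).$$

Apply Markov's inequality and a union bound. ∎

### 7.3 Gaussian approximation

*Proof of Lemma 5.1.* (a) Write $G$ as $\sigma$ times a standard Gaussian vector plus an independent vector. By conditioning and scaling we may assume that $G$ is standard. Then $\|G+y\|^2$ is a Poisson mixture of central $\chi^2_m$ variables with $m\ge1$.

The density $f(t)\propto t^{m-1}e^{-t^2/2}$ of $\chi_m$ is largest at $t_0=\sqrt{m-1}$. We have $(\log f)'(t_0)=0$ and $(\log f)''\ge-2$ on $(t_0,\infty)$. Hence $1\ge f(t_0)\int_0^\infty e^{-t^2}dt$, so $f\le2/\sqrt\pi$.

(b) Let $t_j$ be the eigenvalues of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I$. The Kullback–Leibler divergence is $\frac12\sum(t_j-\log(1+t_j))\le r^2/2$. Apply Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. ∎

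*Proof of Theorem 5.2.* Constants in this proof are absolute. Note that $\beta\ge1$ and $\Delta_0=0$. By monotone limits it suffices to treat closed balls. Let $n\ge2$ and $r\ge1$.

**Smoothing.** Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a center $y$ and $t\ge0$, put

$$\varphi(z)=\chi\big((\|z-y\|-t)/r\big).$$

This function is an average of indicators of balls. It lies between the indicators of the balls about $y$ of radii $t$ and $t+2r$. By Lemma 5.1(a),

$$\Delta_n\le4r/\sqrt n+\sup_\varphi|\mathbb E\varphi(S_n)-\mathbb E\varphi(G_n)| .$$

(For the lower bound on a ball of radius below $2r$, use that its Gaussian mass is at most $4r/\sqrt n$.)

The derivatives of $\varphi$ vanish outside the shell $t+r<\|z-y\|\le t+2r$. On the shell $\|z-y\|\ge r$, so $|\partial_u^3\varphi|\lesssim r^{-3}$ for unit vectors $u$.

**Replacement.** For $k+m=n-1$, take $S_k$ and $G_m$ independent and put

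$$b_m=\sup_{z,\ \|u\|=1}\big|\partial_u^3\,\mathbb E\varphi(z+S_k+G_m)\big| .$$

Replace the summands by Gaussian ones, one at a time. In each Taylor expansion the terms of order at most two cancel. Since $\mathbb E\|G_1\|^3\le3(\operatorname{tr}\Sigma)^{3/2}\le3\beta$,

$$|\mathbb E\varphi(S_n)-\mathbb E\varphi(G_n)|\le\beta\sum_{m=0}^{n-1}b_m .$$

If $m<r^2$, differentiate $\varphi$. The shell is a difference of two balls, so replacing $S_k$ by an independent $G_k$ changes its probability by at most $2\Delta_k$. Lemma 5.1(a) then gives

$$b_m\lesssim r^{-3}(\Delta_k+r/\sqrt n).$$

If $m\ge r^2$, differentiate the density $f_m$ of $G_m$ instead. Whitening and rotating show that $\int|\partial_u^3f_m|\lesssim m^{-3/2}$. The functions $\mathbb E\varphi(\cdot+S_k)$ and $\mathbb E\varphi(\cdot+G_k)$ differ by at most $\Delta_k$. The convolution of the second with $f_m$ is $\varphi*f_{n-1}$. Therefore

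$$b_m\lesssim m^{-3/2}\Delta_k+n^{-3/2}.$$

There are at most $2r^2$ indices of the first kind and $n$ of the second, so

$$\Delta_n\lesssim\frac{r+\beta}{\sqrt n}+\beta\sum_{m=0}^{n-1}\frac{\Delta_{n-1-m}}{(m\vee r^2)^{3/2}} .$$

**Closing the recursion.** Fix $N$ and put $\Lambda=\max_{n\le N}\sqrt{n+1}\,\Delta_n$. We have

$$\sum_{m=0}^{n-1}(n-m)^{-1/2}(m\vee r^2)^{-3/2}\lesssim\frac1{r\sqrt n}.$$

Indeed, for $m\le n/2$ use $\sum_m(m\vee r^2)^{-3/2}\lesssim1/r$. For $m>n/2$ use $(m\vee r^2)^{-3/2}\le2/(nr)$.

Thus $\Lambda\le C(r+\beta+\beta\Lambda/r)$ with an absolute $C\ge1$; the indices $n\le1$ are trivial. The choice $r=2C\beta$ gives $\Lambda\lesssim\beta$. ∎

### 7.4 Log-likelihood multiplier re-sampling

*Proof of Theorem 5.5.* Put $\kappa=\sqrt{J/n}$ and $\tau=J\kappa=J^{3/2}/\sqrt n$. We may assume $\tau<1$, so that $n\ge2$ and $\kappa<1$.

Let $A=H-I$ and $\hat V=n^{-1}\sum\zeta_i\zeta_i^T$. Let $\Sigma$ and $\hat\Sigma$ be the restrictions of $PVP$ and $P\hat VP$ to the range of $P$; the results of Section 5 on Gaussian laws and balls are applied in that space. Let $F$ be the continuous distribution function of $\|G\|$, where $G\sim\mathcal N(0,\Sigma)$. Finally, set

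$$\rho=\|\hat V-V\|_F+\|A\|_F+\kappa\|\xi\| .$$

**1. Real world.** We show that

$$\sup_t\big|\mathbb P(\sqrt{2T_{LR}}\le t)-F(t)\big|\lesssim\tau.\tag{7.1}$$

Split the sample into two parts, each of size at least $n/3$. Write accordingly $\xi=\xi_1+\xi_2$ and $A=A_1+A_2$, with centered summands. By (4.1),

$$\mathbb E\|\xi_j\|^2\lesssim J,\qquad\mathbb E\|A_j\|_F^2\le\mathbb E\|\bar\eta_1\|^4/n\lesssim J\kappa^2 .$$

In particular $\mathbb P(\|A\|_F>1/2)\lesssim\tau$. Outside this event, (4.2) and Lemma 4.2 give

$$\big|\sqrt{2T_{LR}}-\|P\xi\|\big|\le10\|A\|_F\|\xi\|\le R_1+R_2,\qquad R_j=10\big(\|A_j\|_F^2/\kappa+\kappa\|\xi_j\|^2\big),$$

and $\mathbb ER_j\lesssim\tau$.

Theorem 5.2 applies to the vectors $\sqrt aP\zeta_i$ with $\beta\lesssim J^{3/2}$. Together with Lemma 5.1(a), it gives (5.1) for $Z_j=P\xi_j$ with $c\lesssim1$. It also shows that the distribution function of $\|P\xi\|$ is within $O(\tau)$ of $F$. Now Lemma 5.3 proves (7.1).

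**2. Bootstrap world.** We show that, for every sample,

$$\sup_t\big|\mathbb P^\flat(\sqrt{2T_{BLR}}\le t)-F(t)\big|\lesssim\tau+\rho.\tag{7.2}$$

We may assume $\rho\le1/(4a)$. Then $\|A\|_F\le1/4$, $\hat V\lesssim I$, $\hat\Sigma\ge I/(2a)$ and $\|\tilde v\|\le2\|\xi\|$. By (4.1),

$$\mathbb E^\flat B^2=n^{-2}\sum M_i^2\le2a\kappa^2H\lesssim\kappa^2I.\tag{7.3}$$

Hence $\mathbb E^\flat\|B\|_F^2\lesssim J\kappa^2$ and $\mathbb P^\flat(\|B\|_F>1/4)\lesssim\tau$. Outside this event, apply Lemma 4.2 with $g=\xi^\flat$, $h=-B\tilde v$ and the matrix $A+B$. It bounds $\big|\sqrt{2T_{BLR}}-\|P\xi^\flat\|\big|$ by

$$R(w)=5\big(\|B\tilde v\|+\|AP\xi^\flat\|+\|AQ\xi^\flat\|+\|B\|_F^2/\kappa+\kappa\|\xi^\flat\|^2\big).$$

Given the data, $\xi^\flat\sim\mathcal N(0,\hat V)$. With (7.3) this yields

$$\mathbb E^\flat R(w)\lesssim\kappa\|\xi\|+\|A\|_F+J\kappa\le\rho+\tau .$$

Now split the multipliers as $w=w'+w''$, with independent $w',w''\sim\mathcal N(0,I/2)$. The function $R$ is a sum of seminorms and squared seminorms of $w$. Therefore

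$$R(w)\le2R(w')+2R(w''),\qquad\mathbb E^\flat R(w')=\mathbb E^\flat R(w'')\le\mathbb E^\flat R(w).$$

The two corresponding parts of $P\xi^\flat$ are Gaussian with covariance $\hat\Sigma/2$, so they satisfy (5.1) by Lemma 5.1(a). Lemma 5.3 replaces $\sqrt{2T_{BLR}}$ by $\|P\xi^\flat\|$ at a cost $O(\tau+\rho)$. Lemma 5.1(b) replaces $\hat\Sigma$ by $\Sigma$ at a cost at most $a\rho$. This proves (7.2).

**3. Quantiles.** Let $t^\flat\in[0,\infty]$ be the $(1-\alpha)$-quantile of $\sqrt{2T_{BLR}}$ under $\mathbb P^\flat$. The bootstrap distribution function is below $1-\alpha$ to the left of $t^\flat$, and is at least $1-\alpha$ at $t^\flat$. Since $F$ is continuous, with $F(\infty)=1$, (7.2) gives

$$|F(t^\flat)-(1-\alpha)|\lesssim\tau+\rho .$$

Now $p(z^\flat_\alpha)$ is the value of $t\mapsto\mathbb P(\sqrt{2T_{LR}}>t)$ at $t^\flat$. So (7.1) gives, for every sample,

$$\sup_\alpha|p(z_\alpha^\flat)-\alpha|\lesssim\tau+\rho.\tag{7.4}$$

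**4. The size of $\rho$.** In dimension $d=2J^2+J$, put

$$U_i^\circ=\big(\varepsilon_i^2\bar\eta_i\bar\eta_i^T,\ \bar\eta_i\bar\eta_i^T,\ \sqrt J\varepsilon_i\bar\eta_i\big),\qquad U_i=U_i^\circ-\mathbb EU_i^\circ,\qquad\omega_i=e^{(1+|\varepsilon_i|^\gamma)/2}.$$

The three components of $n^{-1}\sum U_i$ are $\hat V-V+(b\xi^T+\xi b^T)/\sqrt n$, $A$ and $\kappa\xi$. Hence $\rho\lesssim\|n^{-1}\sum U_i\|$.

For a unit vector $f=(f_1,f_2,f_3)$, where $f_1,f_2$ are matrices, (4.1) gives

$$\langle f,U_i^\circ\rangle^2\lesssim J(1+\varepsilon_i^4)\big(\|f_1\bar\eta_i\|^2+\|f_2\bar\eta_i\|^2+(f_3^T\bar\eta_i)^2\big).$$

By [Moments], $\mathbb E(\omega_i(1+\varepsilon_i^4)\,|\,\eta_i)\lesssim1$. Thus $\mathbb E\omega_i\langle f,U_i^\circ\rangle^2\lesssim J$. The same bound holds for $U_i$, because $1\le\omega_i$ and $\mathbb E\omega_i\lesssim1$. So Lemma 5.4 applies with $\nu\lesssim J$.

By (4.1) again, $\|U_i\|\le c_1J(1+\varepsilon_i^2)$ with $c_1\lesssim1$. Choose

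$$y=(1+x+\log n)^{2/\gamma-1},\qquad1/\mu=2c_1Jy+\sqrt{nJ/x}.$$

If $|\varepsilon_i|^\gamma\le1+x+\log n$, then $1+\varepsilon_i^2\le y(1+|\varepsilon_i|^\gamma)$, and so $e^{\mu\|U_i\|}\le\omega_i$. By [Moments], this premise fails with probability at most $ae^{-x}/n$. Therefore, with probability at least $1-(1+a)e^{-x}$,

$$\rho\lesssim\tau+\sqrt{Jx/n}+Jxy/n .$$

For $\gamma=1$ we have $xy\lesssim x^2+\sqrt n$, so $Jxy/n\lesssim Jx^2/n+\tau$. For $\gamma=2$ we have $y=1$, and $Jx/n\le\sqrt{Jx/n}$ unless (5.2) is trivial. Inserting these bounds into (7.4) completes the proof. ∎
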